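\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}[1]{\mathbb{E}[{#1}]}
\newcommand{\PP}[1]{\mathbb{P}\{{#1}\}}
\newcommand{\One}[1]{\mathbf{1}\{{#1}\}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle_n}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}_n^\rho}
\newcommand{\err}{\mathcal{L}^{0/1}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\eff}{\mathsf{e}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\ksep}{\kappa_{\mathrm{sep}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\boldsymbol{\sigma}}
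\DeclareMathOperator{\argmin}{argmin}
\title{How much label corruption does a convex classifier need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear classifiers are usually fitted by minimizing a convex nonincreasing surrogate loss. For two Gaussian classes with dimension $d$ proportional to the sample size $n$, we determine exactly how the best misclassification rate attainable in this way depends on the fraction $\rho$ of randomly flipped training labels. The optimum ranges over all surrogates, even those chosen after seeing the data, and an explicit loss attains it. For well-separated classes, its error exponent is that of Fisher's discriminant computed from $\eff(\rho)n$ clean observations, where $\eff$ is an explicit function with $\eff(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$. Consequently there is a phase transition at $d/n=\eff(\rho)$, and the best corruption level is a constant, numerically about $17.5\%$. Finite-sample bounds show that corruption can reduce the excess error of the best surrogate by a factor that is exponential in the squared signal-to-noise ratio.
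\end{abstract}

\section{Introduction}
Suppose that we want to predict a label $Y\in\{\pm1\}$ from features $X\in\R^d$, and that we fit a linear rule to $n$ training points by minimizing the logistic loss, the hinge loss, or a similar surrogate. If each training label has been flipped with probability $\rho$ and the method makes no allowance for this, we would expect the rule to get worse. Lee and Barber \cite{LB} observed that it can get better, because the flips act like a penalty. Their upper bound on the surrogate risk is smallest at $\rho\asymp\sqrt{d\log n/n}$, which suggested that only a vanishing fraction of flips is useful. They asked what happens to the misclassification rate, and what happens when $d$ is proportional to $n$.

There is a more basic question behind these. A gain under one particular loss might only mean that the loss was badly chosen. Does corruption bring a benefit that \emph{no} surrogate can deliver on clean labels, and if so, how much corruption is best? We answer these questions in the classical model of two Gaussian classes.

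\subsection{Setting and notation}
The training triples $(X_i,Y_i,\Yt_i)$ are i.i.d.\ draws from
\[Y\sim\mathrm{Unif}\{\pm1\},\qquad X\mid Y\sim\mathcal N(Y\mu,\Sigma),\qquad \Yt=\sigma Y,\]
where $\Sigma\succ0$, and $\sigma\in\{\pm1\}$ is independent of $(X,Y)$ with $\PP{\sigma=-1}=\rho\in[0,\frac12)$. Only the pairs $(X_i,\Yt_i)$ are observed. The signal-to-noise ratio is $\Delta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. For $w\neq0$, let $\theta(w)\in[0,\pi]$ be the angle between $\Sigma^{1/2}w$ and $\Sigma^{-1/2}\mu$. The misclassification rate on a clean test point is
\[\err(w)=\PP{Y\cdot X^\top w\le0}=\Phi(-\Delta\cos\theta(w)),\]
and the Bayes error is $\Phi(-\Delta)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The vector $w=0$ has error $1$; we set $\theta(0)=\pi$ and ignore this vector when proving lower bounds.

A \emph{surrogate loss} is any convex nonincreasing $\ell:\R\to\R_+$ with $\ell(0)>\inf\ell$. No smoothness or growth condition is imposed. We define
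\[\Lt(w;\ell)=\frac1n\sum_{i=1}^n\ell(\Yt_i\cdot X_i^\top w),\qquad \Wcal_n^\rho=\bigcup_{\text{surrogates }\ell}\ \argmin_{w\in\R^d}\Lt(w;\ell).\]
Thus $\Wcal_n^\rho$ holds every classifier that surrogate minimization could return, even if an oracle picked the loss after seeing both the data and the true distribution.

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Functions act on vectors entrywise, and $c,C$ denote positive universal constants that may change from line to line.

\subsection{Summary of questions and results}
Our object of study is $\inf_{w\in\Wcal_n^\rho}\err(w)$ as a function of $\rho$. There are three findings.

First, {\bf the best attainable error has an exact limit}. Theorem~\ref{thm:exact} computes it for every $\Delta$, every $\rho$, and every limit of $d/n$ below the separability threshold, and constructs an optimal loss.

Second, {\bf for well-separated classes, corruption sets the effective sample size}. As $\Delta\to\infty$, the optimal angle satisfies
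\[\sin^2\theta\approx\frac{d}{\eff(\rho)\,n},\]
where $\eff(\rho)$ vanishes at both ends of $(0,\frac12)$. The error is exponentially small in $\Delta^2$ when $d/n<\eff(\rho)$, and it stays bounded away from zero when $d/n>\eff(\rho)$ (Theorem~\ref{thm:limit}). In particular, the best number of flips is linear in $n$.

Third, {\bf no choice of loss can replace corruption}. On nonseparable clean data, every surrogate has excess error at least of order $d/n$, however large $\Delta$ is. In the worst case over $\Sigma$, the same holds with any norm penalty, whether or not the data are separable (Theorem~\ref{thm:clean}). After one label in six is flipped, the unpenalized hinge loss has excess error $O(e^{-\Delta^2/3}d/n)$ (Theorem~\ref{thm:finite}).

\subsection{Prior work}
Much of the work on \emph{label noise} concerns its harms. For instance, Long and Servedio \cite{LS} construct distributions on which it defeats convex potential minimization. Besides \cite{LB}, a benefit is proved by Cannings, Fan and Samworth \cite{CFS}, for nearest neighbors under feature-dependent noise that makes the labels more informative. Buna, Liu and Rebeschini \cite{BLR} obtain minimax rates for early-stopped gradient descent in our model, with constants that depend on $\mu$ and $\Sigma$. Beck, Bar Sinai and Levi \cite{BBL} show that label smoothing, the averaged form of corruption, aligns a linear classifier with Fisher's direction on Gaussian data.

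The \emph{inefficiency of logistic regression} for well-separated Gaussian classes was discovered by Efron \cite{Efron}. It was extended to the hinge and exponential losses by Lee and Wang \cite{LW}, and revisited with erroneous data by Michalek and Tripathi \cite{MT}. These are fixed-dimension calculations for particular losses. Theorem~\ref{thm:clean} shows that the phenomenon affects all surrogates at once, in finite samples.

\emph{Optimal losses in high dimensions} are studied by Bean et al.\ \cite{BBEY} for regression and by Taheri, Pedarsani and Thrampoulidis \cite{TPT} for binary models. For clean Gaussian mixtures, Mai and Liao \cite{ML} show that the square loss is optimal; see also \cite{Mig}. These works fix the loss in advance and do not require it to be monotone, and monotonicity is the source of the effect studied here. We borrow from \cite{BBEY,TPT} the idea of recovering a loss from its proximal map, and from Feng et al.\ \cite{FKXS} the idea of projecting a score onto monotone functions. Our main tools are Gordon's inequalities \cite{G85,G88}. Lemma~\ref{lem:gauss}(a) is a dual form of the Wasserstein bound on projections of Montanari and Zhou \cite{MZ}.

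\section{Main results}

\subsection{Intuition: flipped labels act as a counterweight}
The errors of the classifiers in $\Wcal_n^\rho$ are unchanged by invertible linear maps of the features, so we may take $\Sigma=I$ and $\mu=\Delta e_1$. The matrix with rows $\Yt_iX_i^\top$ is then
\[\bZ=[\,\bT\ \ \bH\,],\qquad \bT=\Delta\bs+\bg,\]
where $\bs$ is the vector of flip signs, $\bg\in\R^n$ and $\bH\in\R^{n\times(d-1)}$ are standard Gaussian, and the three are independent.

Call two vectors $y,z$ \emph{oppositely ordered} if $(y_i-y_j)(z_i-z_j)\le0$ for all $i,j$. Suppose that $w$ minimizes $\Lt(\cdot\,;\ell)$. By the first-order condition, there are weights $y_i\in-\partial\ell((\bZ w)_i)$ with
\begin{equation}\label{eq:cert}
y\ge0,\qquad y^\top\bT=0,\qquad \bH^\top y=0,\qquad y\text{ oppositely ordered to }\bZ w.
\end{equation}
If $w$ misclassifies some training point, meaning that $(\bZ w)_i\le0$, then $y\ne0$ because $\ell(0)>\inf\ell$.

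Since $y\ge0$ and $y^\top\bT=0$, weight on the correct side of the Bayes boundary must be offset by weight on the wrong side. Indeed, for any $a\in\R$,
\begin{equation}\label{eq:l1}
\norm{y}_1=y^\top(1-a\bT)\le\norm{y}\cdot\norm{(1-a\bT)_+}.
\end{equation}
The ratio $\norm y_1^2/\norm y^2$ counts the points that effectively enter the fit. With clean labels, \eqref{eq:l1} limits it to the order of $n\Phi(-\Delta)$, whatever the loss, so nearly all of the sample is wasted. Flipped labels supply about $n\rho$ further points on the wrong side, and these allow a comparable number of correctly labeled points to carry weight.

\subsection{Results for the proportional regime}
\subsubsection{Theoretical results}
Let $g,h$ be standard normal, independent of each other and of $\sigma$. Put
\[T=\Delta\sigma+g,\qquad M_\theta=T\cos\theta+h\sin\theta,\]
so that $M_\theta$ is distributed as the corrupted margin of a unit vector at angle $\theta$. Define
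\begin{equation}\label{eq:delta}
\delta(\theta)=\sup\Big\{\EE{\psi(M_\theta)h}^2:\ \psi\ge0\text{ nonincreasing},\ \EE{\psi(M_\theta)^2}\le1,\ \EE{\psi(M_\theta)T}=0\Big\}
\end{equation}
and $\ksep=\min_{a\in\R}\EE{(h+aT)_-^2}$. The latter is the separability threshold of Cand\`es and Sur \cite{CS}, written for our model.

\begin{theorem}\label{thm:exact}
Fix $\Delta>0$ and $\rho\in[0,\frac12)$, and let $d/n\to\kappa\in(0,\ksep)$. Then
\[\theta_*=\min\{\theta\in(0,\pi/2):\delta(\theta)\ge\kappa\}\]
exists. With probability tending to one every surrogate has a minimizer, and
\[\inf_{w\in\Wcal_n^\rho}\err(w)\ \longrightarrow\ \Phi(-\Delta\cos\theta_*)\quad\text{in probability}.\]
Moreover, there is a deterministic surrogate $\ell_*$, depending only on $(\Delta,\rho,\kappa)$, all of whose minimizers attain this limit.
\end{theorem}

The loss $\ell_*$ is given in \eqref{eq:lstar} below. For $\rho=0$ it is a rescaled squared hinge loss.

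The answer simplifies when the classes are far apart. Let $B(z)=\EE{(g-z)_+^2}=(1+z^2)\Phi(-z)-z\phi(z)$, and set
\begin{equation}\label{eq:eff}
\eff(\rho)=\inf_{z\in\R}\ \sup_{t\ge0}\Big\{(1-\rho)\big[B(z)-B(z+t)\big]+\rho\big[1+z^2-B(z-t)\big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:limit}
Fix $\rho\in(0,\frac12)$ and $\kappa>0$.
\begin{itemize}
\item[(a)] If $\kappa<\eff(\rho)$, then $\kappa<\ksep$ for all large $\Delta$, and $\sin^2\theta_*\to\kappa/\eff(\rho)$ as $\Delta\to\infty$. Hence the optimal error in Theorem~\ref{thm:exact} equals
\[\exp\left\{-\frac{\Delta^2}{2}\left(1-\frac{\kappa}{\eff(\rho)}+o(1)\right)\right\}.\]
\item[(b)] If $\kappa>\eff(\rho)$, then the optimal error is bounded away from zero, uniformly over all $\Delta$ for which $\kappa<\ksep$.
\item[(c)] The function $\eff$ is positive on $(0,\frac12)$. It satisfies $\eff(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$, and $\eff(\rho)\to0$ as $\rho\to\frac12$.
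\end{itemize}
\end{theorem}

For comparison, Fisher's discriminant on clean labels has $\cos^2\theta\to\Delta^2(1-\kappa)/(\Delta^2+\kappa)$ \cite{RY}, and so $\sin^2\theta\approx\kappa$ for large $\Delta$. We can therefore read $\eff(\rho)$ as the fraction of the sample that the best surrogate is able to use. By part (c), the corruption level that maximizes the error exponent is bounded away from $0$ and $\frac12$, and by part (a) it does not depend on $\kappa$.

\subsubsection{Proof of Theorem~\ref{thm:exact}}
We begin with notation. Let $\ip yz=y^\top z/n$ and $\norm y_n=\norm y/\sqrt n$. Let $y^\downarrow$ and $y^\uparrow$ be the step functions on $(0,1)$ that list the entries of $y$ in decreasing and increasing order. Minimizing over permutations $\pi$, define
\[\mm_y(z)=\min_\pi\ip{y_\pi}{z}=\int_0^1y^\downarrow z^\uparrow.\]
Let $Q_\theta$ be the quantile function of $M_\theta$. Let $\bh\sim\mathcal N(0,I_n)$ be independent of the data, and put $\bM_\theta=\bT\cos\theta+\bh\sin\theta$. Empirical quantile functions of square-integrable variables converge in $L^2(0,1)$. Both $Q_\theta$ and $\bM_\theta^\uparrow$ are Lipschitz in $\theta$ in this norm, the latter with an $O_P(1)$ constant. Therefore
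\begin{equation}\label{eq:w2}
\sup_{\theta\in[0,\pi]}\norm{\bM_\theta^\uparrow-Q_\theta}_{L^2}\to0\quad\text{in probability}.
\end{equation}
For nonincreasing $\psi$ and $\theta,\varphi\in[0,\pi]$, the rearrangement inequality gives
\begin{equation}\label{eq:rearr}
\int(\psi\circ Q_\theta)\,Q_\varphi\le\EE{\psi(M_\theta)M_\varphi},
\end{equation}
with equality at $\varphi=\theta$. The inequality is strict if $\psi$ is nonconstant, $\theta\in(0,\pi)$ and $\varphi\ne\theta$, since $(M_\theta,M_\varphi)$ then has a positive density on $\R^2$.

The function $a\mapsto\EE{(h+aT)_-^2}$ is strictly convex and coercive. Its derivative, $-2\EE{(h+aT)_-T}$, is negative at $0$. So its minimizer is $\cot\bar\theta$ for some $\bar\theta\in(0,\pi/2)$, and $\bar\psi(x)=x_-/\sin\bar\theta$ satisfies
\begin{equation}\label{eq:sep}
\EE{\bar\psi(M_{\bar\theta})T}=0,\qquad-\EE{\bar\psi(M_{\bar\theta})h}=\EE{\bar\psi(M_{\bar\theta})^2}=\ksep.
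\end{equation}

We need two lemmas, both proved in the appendix. The first solves the variational problem.

\begin{lemma}\label{lem:pop}
If $0<\kappa<\ksep$, then $\theta_*$ exists and $\delta(\theta_*)=\kappa$. There is a nonincreasing $\psi_*\ge0$, vanishing for large arguments, such that $p(x)=x+\psi_*(x)\sin\theta_*$ is increasing and bi-Lipschitz, and
\begin{equation}\label{eq:star}
\EE{\psi_*(M_{\theta_*})T}=0,\qquad-\EE{\psi_*(M_{\theta_*})h}=\EE{\psi_*(M_{\theta_*})^2}=\kappa.
\end{equation}
\end{lemma}

The second describes the range of $\bZ$ and the kernel of $\bH^\top$. It does not mention a loss, which is what lets us treat all losses together.

\begin{lemma}\label{lem:gauss}
Let $d/n\to\kappa>0$ and fix $\gamma>0$.
\begin{itemize}
\item[(a)] With probability tending to one, for all $y\in\R^n$ and $w\in\R^d$,
\[\mm_y(\bZ w)\le\norm w\left\{\int y^\downarrow Q_{\theta(w)}+\norm y_n\big(\sqrt\kappa\sin\theta(w)+\gamma\big)\right\}.\]
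\item[(b)] Let $\Kcal\subseteq\R^n\setminus\{0\}$ depend only on $\bT$. Suppose that, with probability tending to one, $-\ip y\bh\le(\sqrt\kappa-\gamma)\norm y_n$ for all $y\in\Kcal$. Then, with probability tending to one, no $y\in\Kcal$ has $\bH^\top y=0$.
\end{itemize}
\end{lemma}

We now prove the theorem. All statements about the sample hold with probability tending to one.

\paragraph{Step 1: minimizers exist.}
By \eqref{eq:rearr} and \eqref{eq:sep},
\[\int(\bar\psi\circ Q_{\bar\theta})Q_\varphi+\sqrt{\kappa\ksep}\,\sin\varphi\le(\sqrt{\kappa\ksep}-\ksep)\sin\varphi,\]
with strict inequality at $\varphi=0$ and $\varphi=\pi$. The left side is therefore negative on $[0,\pi]$, and by continuity it is bounded away from zero. Lemma~\ref{lem:gauss}(a) with $y=\bar\psi(\bM_{\bar\theta})\ge0$ gives $\mm_y(\bZ w)<0$ for every $w\neq0$. So every $w\ne0$ has a strictly negative margin. It follows that $\Lt(\cdot\,;\ell)$ is coercive for every surrogate, and that every minimizer has nonzero weights satisfying \eqref{eq:cert}.

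\paragraph{Step 2: no surrogate beats $\theta_*$.}
Let $\mathcal P$ be the set of nonnegative nonincreasing functions in the unit ball of $L^2(0,1)$. For $f\in\mathcal P$ define
\[G_f(\varphi)=\int fQ_\varphi+\sqrt\kappa\sin\varphi,\qquad\varphi\in[0,\pi].\]
Fix $\gamma>0$. We claim that every pair $(w,y)$ satisfying \eqref{eq:cert} with $w\neq0$ and $\norm y_n=1$ obeys
\begin{equation}\label{eq:touch}
G_{f}(\theta)\ge-\gamma\qquad\text{and}\qquad\max_\varphi G_{f}(\varphi)\le\gamma,
\end{equation}
where $f=y^\downarrow$ and $\theta=\theta(w)$. Opposite ordering gives $\mm_y(\bZ w)=\ip y{\bZ w}=0$, so the first inequality is Lemma~\ref{lem:gauss}(a). For the second, let $\Kcal$ consist of all $y\ge0$ with $\norm y_n=1$, $y^\top\bT=0$, and $G_{y^\downarrow}(\varphi)>\gamma$ for some $\varphi$. For such $y$ and $\varphi$, \eqref{eq:w2} gives
\[\ip y\bh\sin\varphi=\ip y{\bM_\varphi}\ge\int y^\downarrow Q_\varphi-\frac\gamma2>\frac\gamma2-\sqrt\kappa\sin\varphi.\]
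Hence $\sin\varphi>0$ and $-\ip y\bh\le\sqrt\kappa-\gamma/2$. By Lemma~\ref{lem:gauss}(b), $\Kcal$ misses the kernel of $\bH^\top$, which proves \eqref{eq:touch}.

Now fix $\varepsilon>0$. It remains to show that, for small enough $\gamma$, no $(f,\theta)\in\mathcal P\times[0,\theta_*-\varepsilon]$ satisfies \eqref{eq:touch}. Suppose otherwise. The set $\mathcal P$ is weakly compact and $\varphi\mapsto Q_\varphi$ is norm continuous. Letting $\gamma\to0$, we obtain such a pair with $G_f\le0$ everywhere and $G_f(\theta)=0$.

Put $U_\varphi=f(Q_\varphi^{-1}(M_\varphi))$. As $\varphi\to\theta$, these variables converge almost surely and their law is fixed, so they converge in $L^2$. By \eqref{eq:rearr},
\[\EE{U_\varphi(M_\varphi-M_\theta)}\le\int f\,(Q_\varphi-Q_\theta)\le\EE{U_\theta(M_\varphi-M_\theta)}.\]
So $G_f$ is differentiable at $\theta$. With $\alpha=\EE{U_\theta T}$ and $\beta=\EE{U_\theta h}+\sqrt\kappa$, we have
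\[G_f(\theta)=\alpha\cos\theta+\beta\sin\theta,\qquad G_f'(\theta)=-\alpha\sin\theta+\beta\cos\theta.\]
If $\theta=0$, then $G_f'(0)=\sqrt\kappa>0$, which is impossible at a maximum. So the maximum is interior, both expressions vanish, and $\alpha=\beta=0$. This gives $\delta(\theta)\ge\kappa$, contradicting $\theta<\theta_*$. Hence $\theta(w)>\theta_*-\varepsilon$ for all $w\in\Wcal_n^\rho$.

\paragraph{Step 3: the optimal loss and its minimum value.}
Define
\begin{equation}\label{eq:lstar}
\ell_*(t)=\int_t^\infty\psi_*(p^{-1}(s))\,\mathrm ds .
\end{equation}
This function is nonnegative, convex and nonincreasing, and it is not affine. Its derivative is Lipschitz and satisfies $\ell_*'(p(x))=-\psi_*(x)$. By \eqref{eq:star}, $\EE{\psi_*(M_{\theta_*})p(M_{\theta_*})}=0$. The tangent inequality $\ell_*(0)\ge\ell_*(p(x))+\psi_*(x)p(x)$ is strict on an interval, and averaging it yields
\[\ell_*(0)>V:=\EE{\ell_*(p(M_{\theta_*}))}.\]
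In particular, $\ell_*$ is a surrogate.

We next show that $\min_w\Lt(w;\ell_*)<V+\varepsilon$ for any fixed $\varepsilon>0$. Write $L(z)=\frac1n\sum_i\ell_*(z_i)$, and let
\[\Kcal=\big\{y\ne0:\ y^\top\bT=0,\ \ L(z)+\ip yz\ge V+\varepsilon\text{ for all }z\in\R^n\big\}.\]
If $w$ is a minimizer with weights $y$, then $L(z)+\ip yz$ is smallest at $z=\bZ w$, where it equals $\Lt(w;\ell_*)$. So it suffices to show that $\Kcal$ misses the kernel of $\bH^\top$.

Let $\Psi=\psi_*(\bM_{\theta_*})$ and $z=\bM_{\theta_*}+(1-\gamma)\Psi\sin\theta_*$. For small enough $\gamma>0$, the law of large numbers gives $L(z)\le V+\varepsilon$. Then each $y\in\Kcal$ has $\ip yz\ge0$. Since $y^\top\bT=0$, this says that
\[-\ip y\bh\le(1-\gamma)\ip y\Psi\le(1-\gamma)\big(\sqrt\kappa+o_P(1)\big)\norm y_n,\]
and Lemma~\ref{lem:gauss}(b) applies.

\paragraph{Step 4: the minimizers of $\ell_*$ attain $\theta_*$.}
Let $P=p(\bM_{\theta_*})$. For any permutation $\pi$, convexity gives $L(z)\ge L(P)+\ip\Psi P-\ip{\Psi_\pi}z$. We choose the best $\pi$ and apply Lemma~\ref{lem:gauss}(a). Uniformly in $w$,
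\[\Lt(w;\ell_*)\ge V-o_P(1)+\norm w\big(J(\theta(w))-o_P(1)\big),\qquad J(\varphi)=-\int(\psi_*\circ Q_{\theta_*})Q_\varphi-\kappa\sin\varphi.\]
By \eqref{eq:rearr} and \eqref{eq:star}, the continuous function $J$ vanishes at $\theta_*$ and is positive elsewhere on $[0,\pi]$.

We also have $\Lt(w;\ell_*)\ge\ell_*(0)-O_P(1)\norm w$. Since $\ell_*(0)>V$, Step 3 shows that the minimizers have norm bounded away from zero. Combining Step 3 with the last display, $J(\theta(w))\to0$ uniformly over the minimizers. Hence $\theta(w)\to\theta_*$, and the theorem is proved.

\subsection{Results for finite samples}
The next two theorems do not require $d$ to be proportional to $n$. The first concerns clean labels. Clean data are separable when $\Delta$ is large, so we also allow a penalty.

\begin{theorem}\label{thm:clean}
Let $\rho=0$, $\Delta\ge1$ and $C\log n\le d\le n$. Consider the bound
\begin{equation}\label{eq:barrier}
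\err(w)-\Phi(-\Delta)\ge c\cdot\frac dn.
\end{equation}
\begin{itemize}
\item[(a)] For every $(\mu,\Sigma)$ with signal-to-noise ratio $\Delta$, with probability at least $1-C/d$, \eqref{eq:barrier} holds for every $w\in\Wcal_n^0$ that misclassifies some training point.
\item[(b)] For every norm $N$ on $\R^d$, there is a pair $(\mu,\Sigma)$ with signal-to-noise ratio $\Delta$ such that, with probability at least $1-C/d$, \eqref{eq:barrier} holds for every minimizer of $\widetilde{\mathcal L}_n^0(w;\ell)+\lambda N(w)^r$, simultaneously for all surrogates $\ell$, all $\lambda>0$ and all $r\ge1$.
\end{itemize}
\end{theorem}

Part (b) covers ridge and lasso penalties with oracle tuning. The covariance in its proof is ill-conditioned. Some unfavorable choice is needed, because for $\Sigma=I$ a heavy ridge penalty returns the direction of the sample mean of $YX$, which is an accurate classifier.

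\begin{theorem}\label{thm:finite}
Let $\Delta\ge1$, $\frac1{10}e^{-\Delta^2/8}\le\rho\le\frac14$ and $C\log n\le d\le n\rho/C$. With probability at least $1-C/d$, the hinge loss $\ell(t)=(1-t)_+$ has a minimizer, and all of its minimizers $\widetilde w$ satisfy
\[c\cdot\frac{d}{n\rho\log(1/\rho)}\ \le\ \inf_{w\in\Wcal_n^\rho}\theta(w)^2\ \le\ \theta(\widetilde w)^2\ \le\ C\cdot\frac{d}{n\rho\log(1/\rho)}.\]
\end{theorem}

The effective sample size is thus of order $n\rho\log(1/\rho)$, the entropy of the flips, and the ordinary hinge loss attains this order. Now take $\rho=\frac16$. For $\theta\le\frac12$ the excess error is at most $\frac12\Delta\theta^2\phi(\Delta\cos\theta)\le C\theta^2e^{-\Delta^2/3}$. So, for every $\Sigma$,
\[\err(\widetilde w)-\Phi(-\Delta)\le Ce^{-\Delta^2/3}\cdot\frac dn,\]
which is exponentially smaller than \eqref{eq:barrier}. Corruption therefore does more than imitate a ridge penalty. There is no conflict with the theorem of \cite{LB}, which is an upper bound on the surrogate risk.

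\section{Numerical values}
Evaluating \eqref{eq:eff} numerically gives the following approximate values. They are not used in any proof.
\[\begin{array}{c|cccccc}
\rho&0.01&0.05&0.10&0.175&0.25&0.40\\\hline
\eff(\rho)&0.05&0.14&0.20&0.22&0.21&0.09
\end{array}\]
The maximum is near $\rho=0.175$ and is fairly flat. For example, take $d/n=0.1$ and let $\Delta$ be large. The best surrogate achieves about $30\%$ of the Bayes exponent $\Delta^2/2$ at $\rho=0.05$, and about $55\%$ at $\rho=0.175$. At $\rho=0.4$ its error does not tend to zero.

\section{Discussion}
We have found the exact effect of label corruption on the best convex nonincreasing surrogate in the Gaussian model, and have shown that a constant fraction of flips is optimal when the classes are well separated. Corruption adds no information. It helps because a monotone loss cannot place weight on the bulk of the data unless some points lie on the wrong side of the boundary. Methods outside this class, such as least squares or label smoothing, are not subject to our lower bounds.

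Several questions remain. Our proofs use Gaussian features, for which corruption does not bias the population direction. By \cite{LS}, some assumption of this kind is needed, and it would be useful to know how bias and variance trade off without it. The loss $\ell_*$ depends on $\Delta$, and we have not studied how to estimate it. Finally, Theorem~\ref{thm:exact} implicitly determines the signal strengths at which corruption helps, but we have not shown that they form a half-line, or that the maximizer of $\eff$ is unique.

\appendix
\section{Additional proofs}
We use three known facts. In them, $\bH\in\R^{n\times k}$, $\bh\in\R^n$, $\bh'\in\R^k$ and $h_0\in\R$ are independent and standard Gaussian.
\begin{itemize}
\item[(F1)] For unit vectors $y_{ij},v_i$ and real numbers $c_{ij}$, the variable $\max_i\min_j\{y_{ij}^\top\bH v_i+c_{ij}\}+h_0$ is stochastically no larger than $\max_i\min_j\{y_{ij}^\top\bh+c_{ij}\}+\norm{\bh'}$. This is Gordon's comparison \cite{G85} of $y^\top\bH v+h_0$ with $y^\top\bh+v^\top\bh'$. Their covariances differ by $(1-y^\top y')(1-v^\top v')$, which is nonnegative and vanishes when $v=v'$. The statement extends from finite to compact index sets by approximation.
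\item[(F2)] Let $\Kcal$ be a set of unit vectors whose width $\omega=\EE{\sup_{y\in\Kcal}y^\top\bh}$ is less than $\sqrt{k-1}$. Then $\Kcal$ misses the kernel of $\bH^\top$ with probability at least $1-\exp\{-(\sqrt{k-1}-\omega)^2/2\}$. This is Gordon's bound \cite{G88} on $\EE{\inf_{y\in\Kcal}\norm{\bH^\top y}}$, combined with Gaussian concentration.
\item[(F3)] The projection of $\bh$ onto $\{y:y_1\ge\dots\ge y_n\}$ has expected squared norm $\sum_{j=1}^n1/j$ \cite{ALMT}.
\end{itemize}
We also use that a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.

\subsection{Proof of Lemma~\ref{lem:pop}}
Write $M_\theta=m\sigma+\xi$, where $m=\Delta\cos\theta$ and $\xi=g\cos\theta+h\sin\theta$. Conditioning on $(\sigma,\xi)$ gives, for any $\psi=\psi(M_\theta)$,
\begin{equation}\label{eq:xi}
\EE{\psi h}=\EE{\psi\xi}\sin\theta,\qquad\EE{\psi T}=\Delta\EE{\psi\sigma}+\EE{\psi\xi}\cos\theta.
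\end{equation}
In particular $\delta(\theta)\le\sin^2\theta$, and $\EE{\psi h}\le0$ when $\psi$ is nonincreasing.

Fix $\theta\in(0,\bar\theta]$. The function $\eta(x)=\EE{\sigma\mid M_\theta=x}=\tanh(mx+\frac12\log\frac{1-\rho}\rho)$ is nondecreasing; it equals $1$ if $\rho=0$. For $b\in[0,1]$ and $a=b\cot\theta-(1-b)\tan\theta$, \eqref{eq:xi} yields
\[f_b(x):=-\EE{h+aT\mid M_\theta=x}=(1-b)\Delta\eta(x)\tan\theta-\frac{bx}{\sin\theta}.\]
Let $\psi_b$ be the projection of $f_b$ onto the cone of nonnegative nonincreasing functions, in $L^2$ of the law of $M_\theta$. Any $\psi$ feasible in \eqref{eq:delta} has $-\EE{\psi h}=\EE{\psi f_b}\le\norm{\psi_b}$, so $\delta(\theta)\le\norm{\psi_b}^2$. If $\EE{\psi_bT}=0$, then $-\EE{\psi_bh}=\EE{\psi_bf_b}=\norm{\psi_b}^2$, and equality holds.

Such a $b$ exists by the intermediate value theorem. Indeed, $f_0$ is nondecreasing with positive mean, so $\psi_0$ is a positive constant and $\EE{\psi_0T}>0$. At the other end, $\psi_1(M_\theta)=(h+T\cot\theta)_-$, so $\EE{\psi_1T}\le0$, with strict inequality if $\theta<\bar\theta$. In the latter case we get $b\in(0,1)$. We conclude that
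\[\delta(\theta)=\min_{b\in[0,1]}\norm{\psi_b}^2.\]
The map $(b,\theta)\mapsto f_b\circ Q_\theta$ is continuous into $L^2(0,1)$, where the cone does not depend on $\theta$. So $\delta$ is continuous on $(0,\bar\theta]$. It tends to $0$ at $0$, and $\delta(\bar\theta)=\ksep$ by \eqref{eq:sep}. Thus $\theta_*$ exists, lies in $(0,\bar\theta)$, and has $\delta(\theta_*)=\kappa$. The corresponding $\psi_*=\psi_b$, with $b\in(0,1)$, satisfies \eqref{eq:star}.

It remains to check regularity. By the standard description of monotone projections, $\psi_*=\hat f_+$, where $\hat f\circ Q_{\theta_*}$ is the derivative of the least concave majorant of $F(s)=\int_0^sf_b\circ Q_{\theta_*}$. At an interior point where the majorant touches $F$, it is differentiable with the same derivative as $F$. Elsewhere it is locally affine. So $\hat f$ is continuous, and it equals $f_b$ at every point near which it is not constant. Since $f_b'\ge-b/\sin\theta_*$, it follows that $\hat f$ and $\psi_*$ are $(b/\sin\theta_*)$-Lipschitz. The slopes of $p$ therefore lie in $[1-b,1]$. Finally, the slope of the majorant at a point is at most the supremum of $F'$ to its right. So $\hat f(x)\le\sup_{x'\ge x}f_b(x')$, which is negative for large $x$ because $b>0$.

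\subsection{Proof of Lemma~\ref{lem:gauss}}
For (a), we may assume $\norm y_n=1$ and $w=(\cos\theta,v\sin\theta)$ with $\norm v=1$. Both sides are Lipschitz in $\theta$ with an $O_P(1)$ constant, since $\norm{\bZ}_{\rm op}=O_P(\sqrt n)$. So it suffices to treat one fixed $\theta\in(0,\pi)$. Condition on $\bT$, and apply (F1) with outer index $(y,v)$, inner index $\pi$, and unit vectors $y_\pi/\sqrt n$. Up to an additive $O_P(n^{-1/2})$, the variable
\[\sup_{y,v}\Big\{\mm_y(\bT\cos\theta+\bH v\sin\theta)-\int y^\downarrow Q_\theta\Big\}\]
is stochastically no larger than
\[\sup_y\int y^\downarrow(\bM_\theta^\uparrow-Q_\theta)+\frac{\norm{\bh'}}{\sqrt n}\sin\theta.\]
By \eqref{eq:w2}, this is at most $\sqrt\kappa\sin\theta+o_P(1)$.

For (b), we may assume that $\Kcal$ is nonempty. Given $\bT$, the quantity $\sup_{y\in\Kcal}(-y^\top\bh)/\norm y$ is $1$-Lipschitz in $\bh$, so it is within $O_P(1)$ of its conditional mean. The width of the normalized set is therefore at most $\sqrt n(\sqrt\kappa-\gamma/2)$ with probability tending to one. Now apply (F2) with $k=d-1$.

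\subsection{Proof of Theorem~\ref{thm:limit}}
Call a pair of nonincreasing functions $(\psi_+,\psi_-)$ \emph{ordered} if $0\le\psi_+\le t\le\psi_-$ for some constant $t$. In this proof the subscripts refer to the value of $\sigma$, and we abbreviate $\psi=\psi_\sigma(\xi)$. We first show that
\begin{equation}\label{eq:eff2}
\eff(\rho)=\sup\big\{\EE{\psi\xi}^2:\ (\psi_+,\psi_-)\text{ ordered},\ \EE{\psi^2}\le1,\ \EE{\psi\sigma}=0\big\}.
\end{equation}
Ordered pairs form a closed convex cone, whose unit ball is weakly compact. By the minimax theorem, the square root of the right side equals $\inf_z\sup_\psi\EE{\psi f}$, where $f=-\xi-z\sigma$ and $\psi$ ranges over that ball. The square of the inner supremum is the supremum of $\EE{2\psi f-\psi^2}$ over the whole cone. For fixed $t$, the pointwise maximizer is $\min\{\max\{f,0\},t\}$ when $\sigma=1$, and $\max\{f,t\}$ when $\sigma=-1$. Both are nonincreasing in $\xi$, and substituting them gives \eqref{eq:eff}.

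Next we show that, along any sequence of pairs $(\Delta,\theta)$ with $\theta\in(0,\pi/2)$,
\begin{equation}\label{eq:conv}
m=\Delta\cos\theta\to\infty\quad\Longrightarrow\quad\delta(\theta)/\sin^2\theta\to\eff(\rho).
\end{equation}
For the upper limit, take functions $\psi^{(j)}$ that are feasible in \eqref{eq:delta}, and consider the pairs $\psi^{(j)}(\pm m+\cdot)$. These are monotone and, since $\rho>0$, bounded in $L^2(\phi)$. By Helly's theorem, a subsequence converges pointwise and weakly. The limit is ordered because $m\to\infty$. It has $\EE{\psi\sigma}=0$ because $|\EE{\psi^{(j)}\sigma}|\le1/\Delta$ by \eqref{eq:xi}. The upper limit now follows from \eqref{eq:xi} and \eqref{eq:eff2}.

For the lower limit, take a pair that is feasible in \eqref{eq:eff2}. Set $\psi^{(j)}(x)=\psi_+(x-m)$ for $x\ge0$, and $\psi^{(j)}(x)=\psi_-(x+m)$ for $x<0$. This function is nonnegative and nonincreasing, and $\psi^{(j)}(m\sigma+\xi)\to\psi$ in $L^2$ by dominated convergence. Hence $\EE{\psi^{(j)}T}/\Delta\to0$. Since $\EE T/\Delta=1-2\rho>0$ and $\EE{T\One{M_\theta<0}}/\Delta\to-\rho<0$, we can make $\EE{\psi^{(j)}T}$ exactly zero by adding a vanishing nonnegative multiple of either $1$ or $\One{x<0}$. After normalizing, this proves \eqref{eq:conv}.

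For (a), choose $\theta_0<\pi/2$ with $\eff(\rho)\sin^2\theta_0>\kappa$. Any $\psi$ feasible in \eqref{eq:delta} has $-\EE{\psi h}\le\EE{\psi\cdot(h+aT)_-}$ for all $a$, so $\delta\le\ksep$. For large $\Delta$, \eqref{eq:conv} therefore gives $\kappa<\delta(\theta_0)\le\ksep$, and so $\theta_*\le\theta_0$. Applying \eqref{eq:conv} at $\theta_*$, where $\delta(\theta_*)=\kappa$, proves (a).

For (b), suppose that $\Delta\cos\theta_*\to\infty$ along some sequence. Then $\kappa\le\delta(\theta_*)/\sin^2\theta_*\to\eff(\rho)$, a contradiction.

For (c), take $\psi_-=1$ and $\psi_+=s\One{\xi<-z}$, where $s\in(0,1]$ and $(1-\rho)s\Phi(-z)=\rho$. The choice $s=1$ is always possible and shows that $\eff(\rho)>0$. In general, $-\EE{\psi\xi}\ge\rho z$ and $\EE{\psi^2}=\rho(1+s)$. For fixed $s$ and $\rho\to0$, we get $\eff(\rho)\ge\rho z^2/(1+s)$ with $z^2\sim2\log(1/\rho)$, and $s$ can be arbitrarily small. Conversely, taking $z=\sqrt{2\log(1/\rho)}$ in \eqref{eq:eff} gives $\eff(\rho)\le B(z)+\rho(1+z^2)\le\rho(2+z^2)$.

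Finally, any pair feasible in \eqref{eq:eff2} has $t\le\rho^{-1/2}$ and $\EE{|\psi-t|}=\EE{(t-\psi)\sigma}=t(1-2\rho)$. By H\"older's inequality, $|\EE{\psi\xi}|\le\norm{\psi-t}_{L^1}^{1/2}\norm{\psi-t}_{L^2}^{1/2}\norm\xi_{L^4}$, which tends to zero uniformly as $\rho\to\frac12$.

\subsection{A finite-sample lower bound}
The lower bounds in Theorems~\ref{thm:clean} and~\ref{thm:finite} both rest on the following lemma. It singles out a second column of $\bZ$ in order to handle penalties.

\begin{lemma}\label{lem:angle}
Let $C\log n\le d\le n$ and $\bZ=[\,\bT\ \ \nu\bs+\bg'\ \ \bH\,]$ with $\bT=\Delta'\bs+\bg$. Here $\bg,\bg'\in\R^n$ and $\bH\in\R^{n\times(d-2)}$ are standard Gaussian, independent of each other and of $\bs$. Let $q\in(0,\frac12]$ and $A\ge1$ satisfy $\nu^2nq\le d\le Anq$. With probability at least $1-C/d$, the following holds. If unit vectors $u\in\R^d$ and $y\in\R^n_+$ satisfy
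\[y^\top\bT=0,\qquad\bH^\top y=0,\qquad y^\top\bZ u\ge0,\qquad\norm y_1^2\le Anq,\]
and $y$ is oppositely ordered to $\bZ u$, then the angle $\vartheta$ between $u$ and $e_1$ obeys
\[\vartheta\ge\frac cA\sqrt{\frac d{nq\log(1/q)}}.\]
\end{lemma}

\begin{proof}
Condition on $\bs$. Each event below fails with probability at most $C/d$.

For $x\in\R^n$, let $S_y(x)$ be the minimum of $y_\pi^\top x$ over permutations $\pi$ that preserve $\bs$. The minimizing $y_\pi$ lies in the cone $\mathcal M(x)$ of vectors that are oppositely ordered to $x$ within each of the two groups. Let $y^*$ be the minimizer for $x=\bg$, and define
\[D(y)=y^\top\bg-S_y(\bg)=(y-y^*)^\top\bT\ge0.\]
We bound $D(y)$ above in terms of $\vartheta$, and then below using $\bH^\top y=0$.

For $x$ with distinct entries, let $W=\sup\{z^\top\bh:z\in\mathcal M(x),\norm z\le1\}$. Its law does not depend on $x$, and its variance is at most $1$. By (F3), $\EE W\le\sqrt{2+2\log n}\le\sqrt d/100$. So (F1) gives $\norm{[\bg'\ \bH]^\top z}\le2\sqrt d$ for all unit $z\in\mathcal M(\bg)$. For $u$ and $y$ as in the statement, opposite ordering then gives
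\begin{equation}\label{eq:Dupper}
0\le y^\top\bZ u\le y^{*\top}\bZ u\le-D(y)\cos\vartheta+3\sqrt{Ad}\,\sin\vartheta,
\end{equation}
where we used $y^{*\top}\bT=-D(y)$ and $|\nu|\norm y_1\le\sqrt{Ad}$.

For the lower bound, let $t=\sqrt{2\log(1/q)}$. Then $\norm{(-\bg-t)_+}\le\sqrt{nq}+\sqrt d$. Hence every unit $y\ge0$ with $\norm y_1^2\le Anq$ has
\[-S_y(\bg)\le t\sqrt{Anq}+\sqrt{nq}+\sqrt d=:R,\qquad\text{where }\sqrt d\le R\le C\sqrt{Anq\log(1/q)}.\]
Put $\varphi=\sqrt d/(8R)$, and let $\Kcal$ be the set of all such $y$ with $D(y)\le\varphi\sqrt d/8$. This set depends only on $\bg$.

We bound its width using the Maurey--Pisier rotation \cite{Pisier}, $\bg_s=\bg\cos s-\bh\sin s$. For each $s$, the derivative $\dot\bg_s$ is standard Gaussian and independent of $\bg_s$. So
\[W_s=\sup\{-z^\top\dot\bg_s:z\in\mathcal M(\bg_s),\norm z\le1\}\]
has the law of $W$. Almost surely, $-\frac{\mathrm d}{\mathrm ds}S_y(\bg_s)\le W_s$ for all unit $y$ and all but finitely many $s\in[0,\varphi]$. Since $y^\top\bg_\varphi\ge S_y(\bg_\varphi)$, each $y\in\Kcal$ satisfies
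\[y^\top\bh\sin\varphi=y^\top\bg\cos\varphi-y^\top\bg_\varphi\le D(y)+(1-\cos\varphi)R+\int_0^\varphi W_s\,\mathrm ds.\]
The first two terms sum to at most $3\varphi\sqrt d/16$. The variable $\varphi^{-1}\EE{\int_0^\varphi W_s\,\mathrm ds\mid\bg}$ has mean $\EE W$, and variance at most $1$ by Jensen's inequality. By Chebyshev's inequality it is at most $\sqrt d/16$.

Thus $\Kcal$ has width at most $\sqrt d/3$ given $\bg$, and by (F2) it misses the kernel of $\bH^\top$. So $D(y)>d/(64R)$ for the vectors $y$ in the statement. By \eqref{eq:Dupper}, $\vartheta\ge\arctan\{\sqrt d/(192\sqrt AR)\}$. The argument of the arctangent is less than $1$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clean}}
Let $c_0\le0.1$ be a small constant. Set $q=\Phi(-\Delta)+c_0d/n$, and define $\Delta'\ge\frac12$ by $\Phi(-\Delta')=q$. We use whitened coordinates in which the mean is $\mu_0=(\Delta',\nu,0,\dots,0)$, where $\nu=(\Delta^2-\Delta'^2)^{1/2}$. Then $\bZ$ has the form in Lemma~\ref{lem:angle}.

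For $\gamma\ge0$, let $\Ucal_\gamma$ be the set of unit vectors $u$ for which some unit $y\ge0$, oppositely ordered to $\bZ u$, satisfies
\[y^\top\bZ u\ge0\qquad\text{and}\qquad|u_2|\cdot\norm{[\bT\ \bH]^\top y}\le\gamma\norm\bZ_{\rm op}.\]
We claim that, with probability at least $1-C/d$, every $u\in\Ucal_0$ has error at least $q$. By \eqref{eq:cert}, this implies (a).

If $u_2=0$, then $\mu_0^\top u\le\Delta'$ and the claim is immediate. Otherwise $y^\top\bT=0$ and $\bH^\top y=0$. The density of $\Delta'\bT_i$ at $x$ is at most $e^x\phi(\Delta')/\Delta'\le Cqe^x$, so
\begin{equation}\label{eq:mom}
\EE{(s-\Delta'\bT_i)_+^k}\le Cqe^s\qquad\text{for }s\in\R\text{ and }k\in\{2,4\}.
\end{equation}
Fix a small constant $c_1$, and consider two cases.

First suppose that $nq\le c_1d$. Every unit $y\ge0$ with $y^\top\bT=0$ has $y^\top\bh\le\norm{(\bh-\Delta'\bT)_+}$. By \eqref{eq:mom}, the variable $\EE{\norm{(\bh-\Delta'\bT)_+}^2\mid\bT}$ has mean and variance at most $Cc_1d$. So it is at most $d/4$ with probability at least $1-C/d$. By (F2), no such $y$ has $\bH^\top y=0$, and $\Ucal_0$ contains no $u$ with $u_2\neq0$.

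Next suppose that $nq>c_1d$. By \eqref{eq:l1}, \eqref{eq:mom} and Chebyshev's inequality, $\norm y_1^2\le Anq$ with probability at least $1-C/d$, for a constant $A\ge1/c_1$ that does not depend on $c_0$. Taking $c_0\le c_1/2$ ensures $\Phi(-\Delta)\ge q/2$, and therefore
\[c_0d/n\ge(\Delta-\Delta')\phi(\Delta)\ge(\Delta-\Delta')\Delta\Phi(-\Delta)\ge\nu^2q/4.\]
So Lemma~\ref{lem:angle} applies. Since $\log(1/q)\le C\Delta^2$, the angle between $u$ and $e_1$ is at least $c\Delta^{-1}\sqrt{d/(nq)}$. The angle $\theta_0$ between $\mu_0$ and $e_1$ is at most $\pi\nu/(2\Delta)\le\pi\Delta^{-1}\sqrt{c_0d/(nq)}$. For small $c_0$, the first angle is at least $2\theta_0$. Then $\theta(u)\ge\theta_0$, so the error is at least $\Phi(-\Delta\cos\theta_0)=q$. This proves the claim.

For (b), choose $\Sigma^{-1/2}=\mathrm{diag}(s,1,s,\dots,s)$ and $\mu=\Sigma^{1/2}\mu_0$, with $s>0$ small. The law of the whitened data does not depend on $s$, and the penalty norm becomes $N_s(x)=N(\Sigma^{-1/2}x)$.

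Let $u$ be the direction of a nonzero penalized minimizer, in whitened coordinates. The first-order condition gives weights $y\ge0$, oppositely ordered to $\bZ u$, such that $\zeta=\bZ^\top y$ is a positive multiple of a subgradient of $N_s$ at $u$. Thus $\zeta^\top u>0$, we may normalize $\norm y=1$, and
\[\zeta^\top x\cdot N_s(u)\le\zeta^\top u\cdot N_s(x)\qquad\text{for all }x.\]
Choose $K_1,K_2>0$ with $K_1\norm\cdot\le N\le K_2\norm\cdot$. Then $N_s(u)\ge K_1|u_2|$, while $N_s(x)\le K_2s$ for unit $x$ with $x_2=0$. Hence $u\in\Ucal_\gamma$ with $\gamma=sK_2/K_1$.

For each realization of $\bZ$, the sets $\Ucal_\gamma$ are compact and decrease to $\Ucal_0$ as $\gamma\downarrow0$. On the event of the claim, the error therefore exceeds $q-c_0d/(2n)$ throughout $\Ucal_\gamma$ once $\gamma$ is small enough. We can choose a deterministic $s$ for which this loses at most a further $1/d$ in probability, and (b) follows.

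\subsection{Proof of Theorem~\ref{thm:finite}}
We return to the coordinates $\mu=\Delta e_1$, $\Sigma=I$, and write $\Lambda=\log(1/\rho)$ and $S\sim\mathcal N(\Delta,1)$. By the assumption on $\rho$, each of $\PP{S<\Delta/2}$, $\EE{S_-}$ and $\EE{S_-^2}$ is at most $e^{-\Delta^2/8}\le10\rho$.

\paragraph{The population solution.}
By the intermediate value theorem, there is $t>0$ with $\EE{T\One{T<t}}=0$. Equivalently, $(1-\rho)\EE{S\One{S<t}}=\rho\EE{S\One{S>-t}}$. The last expectation lies in $[\Delta,1.1\Delta]$, so
\[\rho\Delta\le\EE{S\One{S<t}}\le1.5\rho\Delta.\]
Let $F=\PP{S<t}$. The middle term is at most $\min\{t,\Delta\}F$. This gives $F\ge\rho$. It also gives $t\ge\Delta/10$, because $t\le\Delta/2$ implies $F\le10\rho$. The middle term is at least $\frac\Delta2(F-10\rho)-10\rho$, so $F\le33\rho$. Finally, it is increasing in $t$ and exceeds $\Delta/2$ at $t=\Delta+1$, so $t\le\Delta+1$.

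It follows that $-\sqrt{2\Lambda}\le t-\Delta\le1$, and Mills' ratio gives $\phi(t-\Delta)\ge cF\sqrt{\log(e/F)}\ge c\rho\sqrt\Lambda$. Hence the density of $T$ is at least $c\rho\sqrt\Lambda$ within distance $\Lambda^{-1/2}$ of $t$.

\paragraph{The upper bound.}
Parametrize $w=(1+\alpha/t,\beta)/t$ with $\alpha\in\R$ and $\beta\in\R^{d-1}$. Put $x_i=\alpha\bT_i/t+(\bH\beta)_i$. For the hinge loss,
\begin{equation}\label{eq:hinge}
nt\big\{\Lt(w;\ell)-\Lt(e_1/t;\ell)\big\}=-\sum_{i:\bT_i<t}x_i+\sum_{i=1}^nR_i.
\end{equation}
Here $R_i\ge0$ by convexity, and $R_i=(|x_i|-|t-\bT_i|)_+$ when $x_i$ and $t-\bT_i$ have the same sign. Let $r=K\sqrt{d/(n\rho\Lambda)}$ for a large constant $K$. Since $d\le n\rho/C$, we may assume $r\le\Lambda^{-1/2}/20$. We show that \eqref{eq:hinge} is positive whenever $\norm{(\alpha,\beta)}=r$. Each event below fails with probability at most $C/d$.

The sum $\sum_{\bT_i<t}\bT_i/t$ has mean zero and variance at most $Cn\rho$. The set $\{i:\bT_i<t\}$ has at most $Cn\rho$ elements and is independent of $\bH$. So the first sum in \eqref{eq:hinge} is at most $Cr\sqrt{n\rho d}$ in absolute value.

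For the second sum, consider the windows $I_\pm=\{i:0<\pm(t-\bT_i)\le r/4\}$. Each has at least $cn\rho r\sqrt\Lambda=cK\sqrt{n\rho d}\ge cKd$ elements. We have $\Phi(-\frac12)>0.3$, and halfspaces in $\R^{d-1}$ have VC dimension $d$. So for large $K$, the Vapnik--Chervonenkis inequality shows that, for every $\beta$, at least a quarter of each window satisfies $(\bH\beta)_i\ge\norm\beta/2$.

If $\alpha\ge0$, these indices in $I_+$ have $x_i\ge(\alpha+\norm\beta)/2\ge r/2$, and so $R_i\ge r/4$. If $\alpha<0$, the same argument applies with $I_-$ and $-\beta$. Therefore $\sum_iR_i\ge cKr\sqrt{n\rho d}$, which exceeds the first sum when $K$ is large. By convexity, minimizers exist and all have $\norm{(\alpha,\beta)}<r$. Since $|\alpha|/t\le\frac12$, they satisfy $\theta(\widetilde w)\le2r$.

\paragraph{The lower bound.}
On the preceding event the set of hinge minimizers is bounded, so no $w$ has all margins positive. Hence every $w\in\Wcal_n^\rho$ has unit weights $y$ satisfying \eqref{eq:cert}. Conditioning on $\sigma$ shows that $\EE{(1-2T/\Delta)_+^k}\le C(\rho+e^{-\Delta^2/8})\le C\rho$ for $k\in\{2,4\}$. By \eqref{eq:l1} and Chebyshev's inequality, $\norm y_1^2\le Cn\rho$ with probability at least $1-C/d$. Lemma~\ref{lem:angle}, with $\Delta'=\Delta$, $\nu=0$ and $q=\rho$, completes the proof.

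\end{document}
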